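\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,total={6.5in,8.75in}]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Si}{\Sigma}
\newcommand{\La}{\Lambda}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf Model Selection and Estimation without the Bias Correction Matrix are NP-hard for Well Conditioned and Identified Gaussian Designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies sparse linear regression when the covariates carry uncorrelated additive errors of unknown variances. If an off-diagonal sparse eigenvalue $\mu$ of a sub-Gaussian design is positive, then every $s$-sparse coefficient vector is identified, and exhaustive search attains the rate $\mu^{-1}\sqrt{s\log p/n}$. We prove that, unless NP$\,=\,$RP, no polynomial time method can do the same in the worst case. This holds for Gaussian designs with condition number arbitrarily close to one and with $\mu\ge s^{-\zeta}$ at all orders from $s$ to $Ks$, for any fixed $\zeta>0$ and $K$. On this class, no polynomial sample size allows a polynomial time method to discard a fixed fraction of the covariates while keeping the support, even if all non zero coefficients are of at least inverse polynomial size. Given $m$ replicates and a large polynomial sample, the best polynomial time estimation error is of exact order $(m+1)^{-1/2}$. The main tool is a proof that real linear codes are NP-hard to decode, under randomized reductions, within any fixed fraction of their minimum distance. We also exhibit a class of noisy, bounded degree Gaussian graphical models whose graph is determined by $O(\log p)$ observations but is NP-hard to find.
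\end{abstract}

\noindent{\bf Keywords:} High Dimension, Measurement Error, Computational Lower Bounds.

\section{Introduction}

Sparse regression with noisy covariates is well understood when the covariance matrix $\Si_w$ of the noise is known. Loh and Wainwright (2012) and Belloni, Rosenbaum and Tsybakov (2017) give polynomial time estimators with $\ell_2$ error of order $\sqrt{s\log p/n}$ under eigenvalue type conditions. Here $n$ is the sample size, $p$ the number of covariates and $s$ the number of non zero coefficients. In applications $\Si_w$ has to be estimated from replicate measurements, and these are usually scarce.

Kaul, Koul, Chawla and Lahiri (2016) proposed to select the model without $\Si_w$, by a cheap correlation screening step, and to correct the bias only afterwards. Their guarantee needs a faithfulness condition on the marginal correlations. Nghiem, Hui, M\"uller and Welsh (2021) also need a marginal signal condition. Chen and Caramanis (2012) recover the support without $\Si_w$ when the covariates are independent, and conjecture that their results extend to dependent covariates. When $\Si_w$ is known, well conditioned designs need none of these restrictions. Can the restrictions be dropped when $\Si_w$ is unknown, provided that the data still identify the model?

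We show that the answer is yes statistically and no computationally. If $\Si_w$ is diagonal, the covariates outside the support are valid instruments. A sparse eigenvalue condition on the off-diagonal part of the design covariance then identifies all $s$-sparse vectors, and exhaustive search estimates them without any replicates. Our main results, Theorems \ref{screen} and \ref{rate}, concern nearly orthogonal Gaussian designs for which this eigenvalue is at least $s^{-\zeta}$, with $\zeta>0$ as small as we please. Assume NP$\,\ne\,$RP and allow any polynomial sample size. First, no polynomial time procedure can discard even one percent of the covariates while keeping the support. Second, no polynomial time estimator improves on the order $(m+1)^{-1/2}$ obtained by plugging in variances estimated from $m$ replicates. Replicates are therefore needed for computation even where the main sample alone nearly attains the usual rate. Theorem \ref{graph} gives a similar separation for graphical models of bounded degree.

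Computational lower bounds for sparse regression without measurement error go back to Natarajan (1995). They include those of Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), Gupte, Vafa and Vaikuntanathan (2024) and Lin, Mirrokni and Woodruff (2026). No bound of that kind can hold for nearly orthogonal designs with ample data, since the Lasso then succeeds. In our models the difficulty comes only from the unknown error variances.

The main obstacle is that identification is required of the design, for all sparse vectors at once. This leads to decoding a linear code within less than half its minimum distance, whereas the hardness theorem of Dumer, Micciancio and Sudan (2003), over finite fields, applies above one half. Theorem \ref{decode} gives hardness over the reals at any fixed fraction of the distance, in a numerically stable form. We know of no earlier source for it, but several of its ingredients are borrowed. These are the link between rank and weight in tensor codes (Austrin and Khot, 2014), kernels of random integer matrices as real codes (Bhattiprolu, Guruswami, Lee and Ren, 2025), and the multiplication of constraints by monomials (Sherali and Adams, 1990) to exclude spurious low rank solutions (Khot and Saket, 2017). Our upper bounds serve as benchmarks. They adapt the arguments of Rosenbaum and Tsybakov (2010) and the treatment of invalid instruments by Gautier and Tsybakov (2011) and Kang, Zhang, Cai and Small (2016).

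Section 2 describes the model. Section 3 states the assumptions and the two results behind the regression lower bounds. Section 4 treats model selection, and Section 5 treats estimation and precision matrices. The proofs are in the appendix.

\section{Model Setup}

We observe i.i.d.\ pairs $(y_i,z_i)\in\R\times\R^p$ with
\begin{equation}\label{model}
y_i=x_i'\beta_0+\varepsilon_i,\qquad z_i=x_i+w_i,\qquad 1\le i\le n.
\end{equation}
The variables $x_i,w_i,\varepsilon_i$ are centered and mutually independent, with covariances $\Si_x,\Si_w,\sigma_\varepsilon^2$. None of these is known, but $\Si_w$ is known to be diagonal. Put
\[
T=\supp(\beta_0),\quad \Si_z=\Si_x+\Si_w,\quad \hat\Si_z=n^{-1}\sum_i z_iz_i',\quad \hat\gamma=n^{-1}\sum_i z_iy_i .
\]
We may also observe $m\ge0$ \emph{replicates}, meaning copies of $w_1$ that are independent of each other and of the sample. For Gaussian errors they arise as scaled differences of repeated measurements on further subjects.

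\section{Notation, Assumptions and Conventions}

Write $[p]=\{1,\dots,p\}$, and let $\R^S$ be the space of vectors supported in $S$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The symbol $\|v\|_{(k)}$ is the $\ell_2$ norm of the $k$ entries of $v$ that are largest in magnitude. Positive constants $c,C$ may change from line to line. They are absolute, except that under (A1) alone they depend on $\sigma$. We put $\lambda=C_0\sqrt{\log p/n}$, with $C_0$ as in Lemma \ref{dev}.

\begin{Def}{\bf (Off-diagonal sparse eigenvalue)} {\rm Let $\mu(k)$ be the largest number such that
\[
\|(\Si_xv)_{S^c}\|_{(k)}\ge\mu(k)\|v\|_2\qquad\text{for all }|S|\le k\text{ and }v\in\R^S .
\]}
\end{Def}

This quantity does not involve $\beta_0$ or the diagonal of $\Si_x$. In particular, it is the same for $\Si_x$ and $\Si_z$.

\begin{rem}{\rm Theorem \ref{search} shows that $\mu(2s)>0$ identifies all $s$-sparse vectors. Conversely, $\mu(s)>0$ is necessary for this in Gaussian models with $\Si_x,\Si_w$ positive definite and $\sigma_\varepsilon>0$. Indeed, suppose $v\ne0$ and $\Si_xv$ both lie in $\R^S$, where $|S|\le s$. Let $\beta$ have support $S$, and put $\tilde\beta=\beta+tv$. For small $t$ there is a small diagonal $\Delta$ with $\Delta\tilde\beta=t\Si_xv$. After adjusting $\sigma_\varepsilon$, the parameters $(\beta,\Si_x,\Si_w)$ and $(\tilde\beta,\Si_x-\Delta,\Si_w+\Delta)$ give the same law of $(y_i,z_i)$.}
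\end{rem}

Fix a rational $\delta\in(0,1/4]$, a number $\zeta\in(0,1)$ and an integer $K\ge2$.

\medskip
\noindent{\large\bf Assumptions:}

\smallskip
\noindent{\bf (A1) Tails and sparsity:} For every unit vector $v$, the variables $v'x_i$, $v'w_i$ and $\varepsilon_i$ are sub-Gaussian with parameter at most $\sigma$. Also $\|\beta_0\|_0\le s$ and $\|\beta_0\|_2\le1$.

\smallskip
\noindent{\bf (A2) Nearly orthogonal Gaussian design:} (A1) holds with $\sigma=2$, all variables are Gaussian, and $\sigma_\varepsilon\le1$. The eigenvalues of $\Si_x$ lie in $[1-\delta,1+\delta]$, and the entries of $\Si_w$ lie in $[0,\delta]$.

\smallskip
\noindent{\bf (A3) Identification:} $\mu(k)\ge s^{-\zeta}$ for all $s\le k\le Ks$.

\smallskip
\noindent{\bf (A4) Signal strength:} $\min_{j\in T}|\beta_{0j}|\ge s^{-1/2-\zeta}(m+1)^{-1/2}$.

\medskip
\noindent{\bf Computational conventions.} A \emph{polynomial time procedure} is a randomized algorithm that receives $s$ and the data, rounded to a given number of binary places, and runs in time polynomial in $p$. The precision, $n$ and $m$ may be any functions of $(s,p)$ that are bounded by a polynomial in $p$ and computable in time polynomial in $p$. Our efficient estimators are linear or second order cone programs, for which we ignore rounding as usual. The hypothesis NP$\,\ne\,$RP says that NP-complete problems have no randomized polynomial time algorithm. Call $(s,p)$ \emph{admissible} if $2Ks\le p\le s^{1+\zeta}$. The regression lower bounds hold even for procedures that are required to work only at admissible pairs with $s$ large.

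\medskip
We reduce from the following NP-complete problem, \emph{one-in-three satisfiability} (Garey and Johnson, 1979, problem LO4). Given triples from $[q]$, find $b\in\{0,1\}^q$ with exactly one $1$ in each triple. By adding variables we may assume that $q$ is a large power of two.

\begin{Def}{\rm Let $E\subseteq\R^M$ be a subspace, $\xi^0\in\R^M$ and $0<\tau\le1$. The pair $(E,\xi^0)$ is an $(h,L,\tau)$-\emph{instance} if
\begin{enumerate}
\item $\xi^0+E$ contains a vector $\xi^*\in\{0,1\}^M$ with exactly $h\ge1$ ones, and
\item every non zero $\xi\in E$ has at least $Lh$ entries of magnitude at least $\tau\|\xi\|_2$.
\end{enumerate}}
\end{Def}

Finding $\xi^*$ amounts to decoding the code $E$ within $1/L$ times its minimum distance.

\begin{thm}\label{decode}
For every $L\ge1$ there are a constant $a$ and a randomized polynomial time algorithm with the following property. Given a satisfiable one-in-three problem on $q$ variables, with probability at least $q^{-a}$ it outputs $h$ and a rational $(h,L,q^{-a})$-instance with $Lh\le M\le q^a$, such that a satisfying assignment can be computed from $\xi^*$ in polynomial time.
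\end{thm}

The next lemma places $\xi^*$ in a regression model whose observable law can be computed without knowing $\xi^*$. The absolute constant $c_*\in(0,1/4]$ comes from Lemma \ref{wigner}.

\begin{lem}\label{embed}
Let $(E,\xi^0)$ be a rational $(h,L,\tau)$-instance with $L\ge4K/c_*$ and $M\ge Lh$. Let $R\ge M$ be a perfect square, $j_0\in[M]$, and $\nu\in(0,\delta/100]$ rational. Put $s=hR+M$ and $p=M(R+1)$. From $(E,\xi^0,R,j_0,\nu)$ one can generate a random matrix, in time polynomial in $p$ and the input length, which with probability at least $1-Ce^{-cp}$ is the covariance of $(y_i,z_i)$ in a model with the following properties.
\begin{enumerate}
\item[(i)] (A2) holds, and $\mu(k)\ge c\delta^2\tau M^{-3}$ for $s\le k\le Ks$.
\item[(ii)] The first $MR$ covariates form $M$ groups of size $R$. The set $T$ consists of the groups $j$ with $\xi_j^*=1$ and of the last $M$ covariates. All non zero coefficients are at least $\delta\nu/(4M^2\sqrt R)$.
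\item[(iii)] Coefficient number $MR+j_0$ equals $1/4+\nu\xi^*_{j_0}$.
\item[(iv)] $\Si_w=(\delta/2)I+\Delta$, where $\Delta$ is diagonal, non negative and $\sum_j\Delta_{jj}^2\le32\nu^2$.
\end{enumerate}
\end{lem}

\section{Step 1: Model Selection}

Since $\Si_w\beta_0$ vanishes outside $T$, the normal equations indexed by $T^c$ need no bias correction. This suggests the estimator
\begin{equation}\label{exh}
(\hat S,\hat\beta)\in\operatorname*{arg\,min}_{|S|\le s,\ b\in\R^S}\big\|(\hat\Si_zb-\hat\gamma)_{S^c}\big\|_\infty ,
\end{equation}
which uses no replicates.

\begin{thm}\label{search}
Suppose (A1) holds, $\mu=\mu(2s)>0$ and $n\ge C\mu^{-2}s\log p$. Then, with probability at least $1-1/p$,
\[
\|\hat\beta-\beta_0\|_2\le r_n:=C\mu^{-1}\sqrt{s\log p/n}.
\]
On the same event, $\{j:|\hat\beta_j|>r_n\}=T$ if $\min_{j\in T}|\beta_{0j}|>2r_n$.
\end{thm}

Under (A2) and (A3), the estimator (\ref{exh}) is thus within a factor $s^\zeta$ of the rate available when $\Si_w$ is known. Under (A4) it recovers $T$ from $C(m+1)s^{2+4\zeta}\log p$ observations. It searches over all subsets of size $s$. Our first main result says that even a very weak form of selection cannot be done efficiently.

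\begin{thm}\label{screen}
Fix $\rho\in(0,1)$. Suppose a polynomial time procedure returns a set $\hat T$ such that
\[
P\big(T\subseteq\hat T,\ |\hat T|\le(1-\rho)p\big)\ge2/3
\]
for all models satisfying (A2)--(A4), at all admissible $(s,p)$ with $s$ large. Then NP$\,=\,$RP.
\end{thm}

Take $\rho=1/2$ and recall that $p\ge2Ks$. The theorem then rules out an efficient first stage with $T\subseteq\hat T$ and $|\hat T|\le Ks$. This is the property that Kaul et al.\ (2016) derive from faithfulness. Unless NP$\,=\,$RP, good conditioning and identification cannot replace that assumption, for any polynomial time screening method.

\section{Step 2: Estimation}

Let $\hat\Si_w$ be the diagonal matrix of mean squares of the replicates, truncated at $\delta$, with $\hat\Si_w=0$ if $m=0$. Define the plug-in estimator $\tilde\beta$ as a minimizer of $\|b\|_1$ subject to
\begin{equation}\label{plug}
\big\|(\hat\Si_z-\hat\Si_w)b-\hat\gamma\big\|_{(s)}\le\sqrt s\,\lambda+6\delta/\sqrt{m+1}.
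\end{equation}
Our second main result shows that its dependence on $m$ is optimal among efficient estimators.

\begin{thm}\label{rate}
(i) Under (A2) and $n\ge Cs\log p$, with probability at least $11/12-1/p$,
\[
\|\tilde\beta-\beta_0\|_2\le C\Big(\sqrt{\frac{s\log p}{n}}+\frac{\delta}{\sqrt{m+1}}\Big).
\]
(ii) Suppose a polynomial time procedure returns $\check\beta$ such that
\[
P\Big(\|\check\beta-\beta_0\|_\infty\le\frac{\delta}{500\sqrt{m+1}}\Big)\ge\frac23
\]
for all models satisfying (A2)--(A4), at all admissible $(s,p)$ with $s$ large. Then NP$\,=\,$RP.
\end{thm}

Part (ii) applies to the $\ell_2$ error as well. The following corollary is immediate.

\begin{cor}
Assume NP$\,\ne\,$RP. Consider the models satisfying (A2)--(A4) at admissible $(s,p)$, with $n$ and $m$ polynomial in $p$ and $n\ge Cs\log p$.
\begin{enumerate}
\item[(i)] If $m=0$, no polynomial time estimator is uniformly consistent. The estimator (\ref{exh}) is uniformly consistent as soon as $s^{1+2\zeta}\log p=o(n)$.
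\item[(ii)] The rate $\sqrt{s\log p/n}$ is attained in polynomial time, with probability at least $2/3$, if $m\ge n/(s\log p)$. It is not if $m+1=o\big(n/(s\log p)\big)$.
\end{enumerate}
\end{cor}

The problem does become tractable if the design is identified at an order that is large compared with $s/\mu^2$.

\begin{thm}\label{lp}
Suppose (A1) holds. Let $k\le p$ and $\mu=\mu(k)>0$ satisfy $k\ge C\mu^{-2}s$ and $n\ge C\mu^{-2}k\log p$. Let $(\bar\beta,\bar u)$ minimize $\|b\|_1+\|u\|_1$ subject to $\|\hat\Si_zb-u-\hat\gamma\|_\infty\le\lambda$. Then, with probability at least $1-1/p$,
\[
\|\bar\beta-\beta_0\|_2\le C\mu^{-1}\sqrt{k\log p/n}.
\]
\end{thm}

\begin{rem}{\rm The lower bounds are worst case statements about $\Si_x$, although the data are i.i.d.\ Gaussian. Their proofs also apply to a procedure that is given the exact covariance of $(y_i,z_i)$. By Theorem \ref{lp}, the bound $s^{-\zeta}$ in (A3) cannot be replaced by a constant that does not depend on $K$. We do not know whether a constant depending on $K$ is possible.}
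\end{rem}

\subsection{Application to precision matrices with unknown error variances}

Now suppose that only $z_i=x_i+w_i$ is observed, with $x_i\sim N(0,\Theta^{-1})$ and $w_i\sim N(0,\Si_w)$. The target is the graph of non zero off-diagonal entries of $\Theta$. Fix a rational $\delta\in(0,10^{-5}]$. Let $\mathcal G$ consist of the pairs $(\Theta,\Si_w)$ for which
\begin{itemize}
\item the graph has degree at most $32$, and $|\Theta_{ij}|\ge10^{-4}\delta$ on its edges;
\item the eigenvalues of $\Theta$ lie in $[1/2,2]$;
\item $\Si_w$ is diagonal with entries in $[0,\delta]$.
\end{itemize}
If $\Si_w$ is known, thresholding the estimator of Loh and Wainwright (2012) recovers the graph in polynomial time from $O(\log p)$ observations. If it is unknown, the graph need not be identified. Katiyar, Hoffmann and Caramanis (2019) recover trees up to an equivalence, and Zahin et al.\ (2022) recover general graphs up to a coarser one.

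We keep only the identified models. Let $\mathcal G_\eta$ consist of those members of $\mathcal G$ whose $\Si_z$ differs by more than $\eta$, in some entry, from that of every member of $\mathcal G$ with a different graph.

\begin{thm}\label{graph}
Let $m=0$ and $\eta=c\delta$, with $c$ a small absolute constant.
\begin{enumerate}
\item[(i)] Some estimator recovers the graph on $\mathcal G_\eta$ with probability at least $1-1/p$ whenever $n\ge C\eta^{-2}\log p$.
\item[(ii)] If a polynomial time procedure recovers the graph with probability at least $2/3$ on $\mathcal G_\eta$ for all large $p$, then NP$\,=\,$RP.
\end{enumerate}
\end{thm}

Here the degree, the edge strengths and the separation are all constants. So, unless NP$\,=\,$RP, the usual $p^{O(\mathrm{degree})}$ search over neighbourhoods has no analogue when the error variances are unknown.

\section{Appendix}

\subsection{Proofs for Section 3}

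We use the following fact twice. An $r$-dimensional subspace $U\subseteq\R^N$ has a basis $(v^b)_{b\in B}$, indexed by a set $B$ of $r$ coordinates, such that
\begin{equation}\label{basis}
v^b_{b'}=1\{b=b'\}\quad(b,b'\in B),\qquad\|v^b\|_\infty\le1 .
\end{equation}
To see this, choose the $r\times r$ minor of largest magnitude in any basis matrix and apply Cramer's rule.

\begin{lem}\label{base}
Let $N=2q^{33}$. Let $G$ be a $15q\times N$ matrix with i.i.d.\ entries, each the difference of two independent uniform variables on $[q]$. Index its columns by $(i,b,l)\in[q]\times\{0,1\}\times[q^{32}]$. With probability tending to one as $q\to\infty$:
\begin{enumerate}
\item[(i)] $\|v\|_2\le q\|Gv\|_2$ whenever $\|v\|_0\le q/4$;
\item[(ii)] for every $|S|\le3q$ there is a subspace $U_S$ of dimension at most $17$ with $\dist(v,U_S)\le q\|Gv\|_2$ for all $v\in\R^S$.
\end{enumerate}
Moreover, for large $q$ and each fixed $b\in\{0,1\}^q$, with probability at least $1/e$:
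\begin{enumerate}
\item[(iii)] there are $l_1,\dots,l_q$ such that the columns $(i,b_i,l_i)$, $i\in[q]$, sum to zero.
\end{enumerate}
\end{lem}

\pf{Lemma \ref{base}} By the singular value decomposition, failure of (i) or (ii) gives a set $S$ and an $r$-dimensional subspace of $\R^S$ on which $\|Gv\|_2\le\|v\|_2/q$. Here $(|S|,r)=(q/4,1)$ or $(3q,18)$, respectively. A basis as in (\ref{basis}) satisfies $\|Gv^b\|_\infty\le\sqrt{3/q}\le1/4$. Round its entries to multiples of $1/(12q^2)$. The rounded vectors satisfy $\|G\tilde v^b\|_\infty\le1/4+1/8<1/2$.

Fix $S$, $B$ and the rounded vectors, and condition on the columns outside $B$. These inequalities leave at most one value for each of the $15qr$ entries in the columns $B$. So they hold with probability at most $q^{-15qr}$. There are at most $(2N)^{|S|}(24q^2+1)^{r|S|}\le q^{(34+3r)|S|}$ choices of $S$, $B$ and the rounded vectors. The exponent $(34+3r)|S|-15qr$ is at most $-5q$ in both cases. This proves (i) and (ii).

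For (iii), let $\pi_j$ be the probability that a sum of $j$ entries is zero. The characteristic function $\phi$ of an entry is non negative, and $\pi_j$ is the average of $\phi^j$ over a period. Hence $\pi_j$ is the largest point mass of such a sum, so $\pi_q\ge1/(2q^2)$. Jensen's inequality gives $\pi_{q-j}\le\pi_q^{1-j/q}$.

Let $X$ count the suitable vectors $(l_1,\dots,l_q)$. Then $EX=q^{32q}\pi_q^{15q}$. If two vectors agree in $j$ places, then given the columns used by the first, the second is suitable with probability at most $\pi_{q-j}^{15q}$. Therefore
\[
EX^2\le EX\sum_{j=0}^q\binom qjq^{32(q-j)}\pi_q^{15(q-j)}=(EX)^2\big(1+q^{-32}\pi_q^{-15}\big)^q\le e\,(EX)^2 .
\]
It follows that $P(X>0)\ge1/e$. \epf

\pf{Theorem \ref{decode}} \emph{Step 1: a system with one solution.} Draw $G$ as in Lemma \ref{base}. Independently, draw $\omega$ uniformly from $[2N]^N$ and $\omega_0$ uniformly from $[2Nq]$. In the variables $t=(t_j)_{j\le N}$, let $\mathcal Q$ consist of
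\begin{itemize}
\item $t_j^2-t_j$ for each $j$;
\item $\sum_{b,l}t_{(i,b,l)}-1$ for each $i\in[q]$;
\item $\sum_{i\in I}\sum_lt_{(i,1,l)}-1$ for each of the given triples $I$;
\item the entries of $Gt$, and $\omega't-\omega_0$.
\end{itemize}
A common zero has exactly $q$ ones and encodes a satisfying assignment. With probability at least $1/e-o(1)$, parts (i) and (ii) of Lemma \ref{base} hold and the system without its last polynomial has a zero.

The isolation lemma of Mulmuley, Vazirani and Vazirani (1987) states that, under independent uniform weights from $[2N]$, a non empty family of subsets of $[N]$ has a unique lightest member with probability at least $1/2$. The value $\omega_0$ equals that member's weight with probability $1/(2Nq)$. So with probability at least $q^{-35}$, (i) and (ii) hold and $\mathcal Q$ has exactly one common zero $t^*$. We work on this event.

Fix an integer $D$ with $2^{D-54}\ge L$. In this proof, $A\lesssim A'$ means $A\le q^{C(D)}A'$. For $t\in[-17,17]^N$ we have
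\begin{equation}\label{stable}
\|t-t^*\|_\infty\lesssim e(t):=\max_{Q\in\mathcal Q}|Q(t)| .
\end{equation}
Indeed, each $t_j$ is within $2e(t)$ of $\{0,1\}$. If the nearest binary vector is $t^*$, we are done. Otherwise that vector violates an affine member of $\mathcal Q$ by at least one, because the coefficients are integers. They are polynomially bounded, so $1\lesssim e(t)$, and (\ref{stable}) again holds.

\smallskip
\emph{Step 2: the lift.} For $0\le d\le D$, let $\mathcal W_d$ be the space of linear functionals $\La$ on polynomials of degree at most $d$ such that $\La(Qf)=0$ whenever $Q\in\mathcal Q$ and $\deg(Qf)\le d$. It contains $\ev$, the evaluation at $t^*$. Let $\|\La\|$ be the maximum of $|\La(f)|$ over monomials $f$ of degree at most $d$, and put
\[
\varrho(\La)=\min_{\kappa\in\R}\|\La-\kappa\ev\|,\qquad\La_j=\La(t_j\,\cdot)\in\mathcal W_{d-1}.
\]
For $\La\in\mathcal W_D$ let $\xi(\La)=(\La(t_{j_1}\cdots t_{j_D}))\in\R^M$, indexed by ordered tuples, so that $M=N^D$. The algorithm outputs $h=q^D$,
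\[
E=\{\xi(\La):\La\in\mathcal W_D,\ \La(1)=0\},
\]
and $\xi^0=\xi(\La^0)$ for some $\La^0\in\mathcal W_D$ with $\La^0(1)=1$. These are computed by Gaussian elimination. The coset $\xi^0+E$ contains $\xi^*=\xi(\ev)$, which has $h$ ones, and $t_j^*=\xi^*_{(j,\dots,j)}$. Also $M\ge Lh$. It remains to count the large entries of a vector in $E$.

\smallskip
\emph{Step 3: two inequalities.} We claim that for $\La\in\mathcal W_d$,
\begin{align}
\|\La\|&\lesssim\max_{j\notin S}\|\La_j\|&&\text{if }d\ge1\text{ and }|S|\le q/4,\label{low}\\
\varrho(\La)&\lesssim\max_{j\notin S}\varrho(\La_j)&&\text{if }d\ge19\text{ and }|S|\le2q.\label{high}
\end{align}
For a monomial $f$ of degree at most $d-1$, put $v^f=(\La(t_jf))_{j\le N}$. Then $Gv^f=0$, and hence $\|Gv^f_S\|_2\lesssim\|v^f_{S^c}\|_\infty$. By Lemma \ref{base}(i), $\|v^f\|_\infty\lesssim\max_{j\notin S}\|\La_j\|$ when $|S|\le q/4$. This bounds $\La$ on all non constant monomials. Since $\La(1)=\sum_{b,l}\La(t_{(1,b,l)})$, (\ref{low}) follows.

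To prove (\ref{high}), let $\epsilon$ be the maximum on its right side. Add $\supp(t^*)$ to $S$, so that $|S|\le3q$. For $j\notin S$ choose $\kappa$ with $\|\La_j-\kappa\ev\|\le\epsilon$. We have $\La_j(t_j-1)=0$ and $\ev(t_j-1)=-1$. Hence $|\kappa|\le2\epsilon$ and $\|\La_j\|\le3\epsilon$. Lemma \ref{base}(ii) now gives $\dist(v^f,U_S)\lesssim\epsilon$ for every $f$.

Take a basis of $U_S$ as in (\ref{basis}), with $|B|\le17$, and let $\psi(u)=\sum_{b\in B}u_bv^b$ for $u\in\R^B$. Then $\psi(u)_B=u$ and $\|v^f-\psi(v^f_B)\|_\infty\lesssim\epsilon$. In other words,
\[
\big|\La\big((t_j-\psi_j(t_B))f\big)\big|\lesssim\epsilon\qquad\text{for all }j\text{ and }f.
\]
Let $F$ be a monomial of degree at most $d$. Replacing its factors $t_j$ by $\psi_j(t_B)$ one at a time, we obtain $|\La(F)-\La(F(\psi(t_B)))|\lesssim\epsilon$.

For $u\in\{0,1\}^B$, let $I_u(t_B)$ be the multilinear indicator of $u$, and put $\kappa_u=\La(I_u)$. The constraints $t_b^2-t_b$ imply that $\La(P)=\sum_u\kappa_uP(u)$ for every polynomial $P$ in $t_B$ of degree at most $d$. Thus
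\begin{equation}\label{atoms}
\Big|\La(F)-\sum_u\kappa_uF(\psi(u))\Big|\lesssim\epsilon .
\end{equation}
By linearity, (\ref{atoms}) also holds for $F=I_uQ$ with $Q\in\mathcal Q$, which has degree at most $19$ and polynomially bounded coefficients. For this choice $\La(F)=0$, and the sum equals $\kappa_uQ(\psi(u))$. By (\ref{stable}), $|\kappa_u|\,\|\psi(u)-t^*\|_\infty\lesssim\epsilon$.

Monomials of degree at most $D$ are Lipschitz in the maximum norm on $[-17,17]^N$, with a constant depending only on $D$. So each $\psi(u)$ in (\ref{atoms}) may be replaced by $t^*$. This gives $\|\La-(\sum_u\kappa_u)\ev\|\lesssim\epsilon$, which proves (\ref{high}).

\smallskip
\emph{Step 4: counting.} Apply (\ref{high}) with $S$ the set of the $2q$ indices of largest $\varrho(\La_j)$. It shows that at least $2q$ indices satisfy $\varrho(\La_j)\gtrsim\varrho(\La)$. Likewise, by (\ref{low}), at least $q/4$ indices satisfy $\|\La_j\|\gtrsim\|\La\|$.

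Start from $\La\in\mathcal W_D$. Use the first statement at degrees $D,\dots,19$, then the bound $\|\cdot\|\ge\varrho(\cdot)$, and then the second statement at degrees $18,\dots,1$. We find at least
\[
(2q)^{D-18}(q/4)^{18}=2^{D-54}q^D\ge Lh
\]
entries of $\xi(\La)$ with magnitude $\gtrsim\varrho(\La)$. If $\La(1)=0$, then $|\kappa|\le\|\La-\kappa\ev\|$ for all $\kappa$. Hence $\varrho(\La)\ge\|\La\|/2\gtrsim\|\xi(\La)\|_2$. The theorem follows on taking $a$ large enough. \epf

\begin{lem}\label{wigner}
There are absolute constants $c_*\in(0,1/4]$ and $C_1\in\mathbb N$ with the following property. Let $\Xi$ be a $p\times p$ matrix of independent uniform signs, and $\Phi=(\Xi+\Xi')/(C_1\lceil\sqrt p\rceil)$. Let $\mathcal L$ be a fixed subspace of dimension at most $c_*p$. With probability at least $1-Ce^{-cp}$, $\|\Phi\|_{op}\le1$ and
\[
\dist(\Phi v,\R^S+\mathcal L)\ge c_*\|v\|_2\qquad\text{for all }|S|\le c_*p,\ v\in\R^S+\mathcal L .
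\]
\end{lem}

\pf{Lemma \ref{wigner}} The norm bound for large $C_1$ is standard (Vershynin, 2012). Fix $S$ and a unit vector $v$, and let $P$ project onto $(\R^S+\mathcal L)^\perp$, which has dimension at least $p/2$. The vector $(\Xi+\Xi')v$ has covariance $2(I+vv')$. So the linear map $H:\Xi\mapsto P(\Xi+\Xi')v$ has $\|H\|_{HS}^2\ge p$ and $\|H\|_{op}\le2$.

Theorem 2.1 of Rudelson and Vershynin (2013) states that $\|H\Xi\|_2$ deviates from $\|H\|_{HS}$ by more than $u$ with probability at most $2\exp(-cu^2/\|H\|_{op}^2)$. Hence $\|P\Phi v\|_2\ge1/(4C_1)$ except with probability $2e^{-cp}$. Take a union bound over $S$ and over a $1/(8C_1)$-net of the unit sphere of $\R^S+\mathcal L$. There are at most $(e/c_*)^{c_*p}(24C_1)^{2c_*p}\le e^{cp/2}$ terms if $c_*$ is small. Since $\|\Phi\|_{op}\le1$, the bound $1/(8C_1)\ge c_*$ then holds on the whole sphere. \epf

\pf{Lemma \ref{embed}} \emph{Construction.} Write $\R^p=\R^{MR}\times\R^M$ and $\alpha=\delta/4$. Let $J:\R^M\to\R^{MR}$ be the isometry that repeats each entry $R$ times and divides by $\sqrt R$. Define $g\in\R^M$ and a diagonal matrix $V$ by
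\[
g_{j_0}=\frac14,\quad V_{j_0j_0}=\nu,\qquad g_j=\frac1{4M},\quad V_{jj}=\frac{\nu}{M^2}\quad(j\ne j_0).
\]
Put $F=\alpha\nu M^{-2}JV^{-1}$, so that $\|F\|_{op}\le\alpha$, and let
\[
A\xi=(FV\xi,V\xi)=(\alpha\nu M^{-2}J\xi,V\xi).
\]
Let $\Pi$ be the orthogonal projection onto $AE$, and $\mathcal L=J\R^M\times\R^M$. Then $AE\subseteq\mathcal L$, and $\dim\mathcal L=2M\le c_*p$ because $R\ge L$. Draw $\Phi$ as in Lemma \ref{wigner} and work on the event described there. Set
\[
\Si_*=\begin{pmatrix}I&-F\\-F'&I+F'F\end{pmatrix}+\alpha(I-\Pi)\Phi(I-\Pi).
\]
Direct multiplication gives
\begin{equation}\label{hide}
\Si_*A\xi=(0,V\xi)\qquad\text{for all }\xi\in E .
\end{equation}

Let $\beta_0=(0,g)+A\xi^*$. Let $\Delta$ be diagonal, zero on the first block, with entries $V_{jj}\xi_j^*/(g_j+V_{jj}\xi_j^*)$ on the second. Thus $\Delta\beta_0=(0,V\xi^*)$. The model is the Gaussian one with
\[
\Si_x=\Si_*-\Delta,\qquad\Si_w=(\delta/2)I+\Delta,\qquad\sigma_\varepsilon^2=1-\beta_0'\Si_x\beta_0 .
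\]
In it $\operatorname{Var}(y_i)=1$ and $\Si_z=\Si_*+(\delta/2)I$. By (\ref{hide}) applied to $\xi^*-\xi^0$,
\[
\operatorname{Cov}(z_i,y_i)=\Si_*\beta_0-(0,V\xi^*)=\Si_*\big((0,g)+A\xi^0\big)-(0,V\xi^0).
\]
All three are rational and can be computed without $\xi^*$.

\smallskip
\emph{Properties.} Parts (ii) and (iii) are read off from $\beta_0$. One entry of $\Delta$ is at most $4\nu$, and the others are at most $4\nu/M$ and lie in the second block. This gives (iv). Next, $\|\Si_x-I\|_{op}\le2\alpha+\alpha^2+4\nu\le\delta$ and $\|\beta_0\|_2\le8^{-1/2}+3\nu\le1/2$. So $\sigma_\varepsilon^2\in[1/2,1]$, and (A2) holds.

It remains to bound $\mu(k)$. Let $v\in\R^S$ with $|S|\le Ks$, and note that $Ks\le2KhR\le c_*p$. Write $\Pi v=A\xi$ with $\xi\in E$. Then $\|\Pi v\|_2\le2\nu\|\xi\|_2$. At least $LhR$ entries of $\Pi v$ have magnitude at least $\alpha\nu\tau\|\xi\|_2/(M^2\sqrt R)$, and at least $R$ of them lie outside $S$. Hence $\|v-\Pi v\|_2\ge\alpha\tau\|\Pi v\|_2/(2M^2)$. By the triangle inequality,
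\[
\|(I-\Pi)v\|_2\ge\alpha\tau\|v\|_2/(3M^2).
\]
Both $(I-\Pi)v$ and $\Si_*v-\alpha\Phi(I-\Pi)v$ lie in $\R^S+\mathcal L$. Lemma \ref{wigner} therefore gives
\[
\|(\Si_xv)_{S^c}\|_2=\dist(\Si_*v,\R^S)\ge\alpha\dist\big(\Phi(I-\Pi)v,\R^S+\mathcal L\big)\ge\frac{c_*\alpha^2\tau}{3M^2}\|v\|_2 .
\]
Finally, $\|u\|_{(k)}\ge\sqrt{s/p}\,\|u\|_2\ge\|u\|_2/\sqrt{2M}$ for every $u\in\R^p$ and $k\ge s$. This proves (i). \epf

\subsection{Proofs for Section 4}

The following bounds are standard; compare the supplement of Loh and Wainwright (2012).

\begin{lem}\label{dev}
Assume (A1), $k\le p$ and $k\log p\le n$. If $C_0=C_0(\sigma)$ is large enough, then with probability at least $1-1/p$,
\[
\|\hat\gamma-(\hat\Si_z-\Si_w)\beta_0\|_\infty\le\lambda,\qquad|u'(\hat\Si_z-\Si_z)v|\le\sqrt k\,\lambda
\]
for all $k$-sparse unit vectors $u,v$.
\end{lem}

\pf{Lemma \ref{dev}} The quantities are centered averages of the sub-exponential variables $z_{ij}(\varepsilon_i-w_i'\beta_0)$ and $(u'z_i)(v'z_i)$. Apply Bernstein's inequality. For the first, take a union bound over $j$. For the second, take it over at most $(9p)^{2k}$ pairs from $1/4$-nets of the $k$-sparse unit spheres; passing to the spheres costs a factor of two. \epf

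\pf{Theorem \ref{search}} Use Lemma \ref{dev} with $k=2s$. The criterion in (\ref{exh}) is at most $\lambda$ at $(T,\beta_0)$. Thus $S=\hat S\cup T$ and $v=\hat\beta-\beta_0\in\R^S$ satisfy $\|(\hat\Si_zv)_{S^c}\|_\infty\le2\lambda$. Consequently
\[
\mu\|v\|_2\le\|(\Si_zv)_{S^c}\|_{(2s)}\le2\sqrt{2s}\,\lambda+\sqrt{2s}\,\lambda\|v\|_2 .
\]
The condition on $n$ gives $\sqrt{2s}\,\lambda\le\mu/2$, and the error bound follows. The claim about $T$ follows from $\|v\|_\infty\le r_n$. \epf

\pf{Theorem \ref{screen}} Apply Theorem \ref{decode}, with $L=\lceil4K/c_*\rceil$, to a satisfiable problem, and suppose that it succeeds. Let $R=q^{2b}$ for a large integer constant $b$.

\smallskip
\emph{One call to the procedure.} Take any $(h,L,q^{-a})$-instance with $Lh\le M\le q^a$. Compute $s$ and $p$ as in Lemma \ref{embed}, then $n$ and $m$, and put $\nu=\delta/(100\lceil\sqrt{m+1}\rceil)$. We have $R\le s\le2hR$ and $4KhR\le p\le2Ms$. If $b$ is large in terms of $a$ and $\zeta$, then for large $q$ the pair $(s,p)$ is admissible and the model of Lemma \ref{embed} satisfies (A2)--(A4).

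Draw the main sample from the Gaussian law computed in that lemma, and draw the replicates from $N(0,(\delta/2)I)$. By part (iv), the Kullback--Leibler divergence of the correct law of the replicates from the simulated law is at most
\[
\frac m4\sum_j(2\Delta_{jj}/\delta)^2\le32m\nu^2/\delta^2\le32\cdot10^{-4}.
\]
By Pinsker's inequality, the total variation distance is at most $0.04$.

The rounded data can be generated from coin flips in polynomial time, within total variation $0.01$. It suffices to compute the Gaussian variables to polynomially many extra digits, since they have bounded densities and so rarely fall near a rounding boundary. A procedure that succeeds with probability $2/3$ in the model therefore succeeds on the simulated data with probability at least $0.6$, for large $q$. Each call uses fresh randomness.

\smallskip
\emph{Recovering $\xi^*$.} We maintain a set $I\supseteq\supp(\xi^*)$, starting with all coordinates. By Gaussian elimination, compute $E\cap\R^I$ and a point of $(\xi^0+E)\cap\R^I$. They form an $(h,L,q^{-a})$-instance in $\R^I$ with the same solution. If $|I|<Lh$, then $E\cap\R^I=\{0\}$ and the computed point is $\xi^*$.

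Otherwise make one call with $M=|I|$ and any $j_0$. If it succeeds, at least $\rho p$ covariates are discarded and none of them is in $T$. By Lemma \ref{embed}(ii), they meet at least $\rho p/R\ge\rho|I|$ groups, all with $\xi_j^*=0$. Remove these indices from $I$.

After $O(\rho^{-1}\log q)$ successful calls we have found $\xi^*$, and hence a satisfying assignment. The whole attempt succeeds with probability at least $q^{-a}\,0.6^{O(\rho^{-1}\log q)}=q^{-O(1)}$. Repeat it polynomially many times, with a polynomial time limit on each attempt, and accept only if a satisfying assignment is found. An unsatisfiable problem is never accepted. Thus NP$\,=\,$RP. \epf

\subsection{Proofs for Section 5}

Sorting the entries of a vector $v$ into blocks of size $k$ writes it as
\begin{equation}\label{shell}
v=\sum_lv^l,\qquad\|v^l\|_0\le k,\qquad\sum_l\|v^l\|_2\le\|v\|_2+\|v\|_1/\sqrt k .
\end{equation}

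\pf{Theorem \ref{rate}} (i) We have $E\|(\hat\Si_w-\Si_w)\beta_0\|_2^2\le\delta^2\min(1,2/m)\le3\delta^2/(m+1)$. By Markov's inequality and Lemma \ref{dev} with $k=s$, with probability at least $11/12-1/p$ the bounds of that lemma hold and $\beta_0$ satisfies (\ref{plug}). Then $v=\tilde\beta-\beta_0$ satisfies $\|v\|_1\le2\sqrt s\|v\|_2$. Let $\lambda'$ be the right side of (\ref{plug}). By (\ref{shell}),
\[
(1-2\delta-9\sqrt s\,\lambda)\|v\|_2^2\le v'(\hat\Si_z-\hat\Si_w)v\le6\lambda'\|v\|_2 .
\]
The first factor is at least $1/4$ when $n\ge Cs\log p$. Hence $\|v\|_2\le24\lambda'$.

(ii) Use the instance and the calls from the proof of Theorem \ref{screen}. The assumed error is less than $\nu/2$. By Lemma \ref{embed}(iii), a successful call therefore reveals $\xi^*_{j_0}$. For each $j_0$, take a majority vote over $O(\log M)$ independent calls. This recovers $\xi^*$ with probability at least $1/2$, and we conclude as before. \epf

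\pf{Theorem \ref{lp}} Work on the event of Lemma \ref{dev}. By (A1), $\mu\le C$. So the hypotheses give $\sqrt k\,\lambda\le\mu/2$, and they make $k/s$ as large as we wish. Let $v=\bar\beta-\beta_0$, $e=\bar u-\Si_w\beta_0$ and $\ell=\|v\|_1+\|e\|_1$. The pair $(\beta_0,\Si_w\beta_0)$ is feasible and supported in $T$. Hence
\[
\|\hat\Si_zv-e\|_\infty\le2\lambda,\qquad\ell\le2\sqrt s\,(\|v_T\|_2+\|e_T\|_2).
\]
Let $S$ be the union of $T$ and the $k-s$ indices of largest $|v_j|+|e_j|$. Then $\|v_{S^c}\|_2$ and $\|e_{S^c}\|_2$ are at most $2\ell/\sqrt k$. By (\ref{shell}), $\|\hat\Si_zv_{S^c}\|_{(k)}\le C\ell/\sqrt k$. It follows that $\|e_T\|_2\le C\|v_S\|_2+C\ell/\sqrt k+2\sqrt s\,\lambda$, and so $\ell\le C\sqrt s\|v_S\|_2+Cs\lambda$. Therefore
\[
\frac\mu2\|v_S\|_2\le\|(\hat\Si_zv_S)_{S^c}\|_{(k)}\le2\sqrt k\,\lambda+\frac{C\ell}{\sqrt k}\le C\sqrt k\,\lambda+C\sqrt{s/k}\,\|v_S\|_2 .
\]
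The last term is at most $\mu\|v_S\|_2/4$ by the condition on $k$. The result follows from $\|v\|_2\le\|v_S\|_2+2\ell/\sqrt k$. \epf

\pf{Theorem \ref{graph}} (i) With the stated probability, every entry of $\hat\Si_z-\Si_z$ is at most $\eta/2$ in magnitude. Return the graph of any member of $\mathcal G$ whose covariance is entrywise within $\eta/2$ of $\hat\Si_z$.

\smallskip
(ii) Valiant and Vazirani (1986) show that NP$\,=\,$RP if the solution of every uniquely satisfiable 3-CNF formula can be found in randomized polynomial time. Replacing each variable by copies linked in a cycle of implications preserves uniqueness. So we may assume that clauses have at most three literals and that each variable occurs between one and three times. Let $t^*$ be the unique solution. Add the clause $t_j\vee\neg t_j$ for every $j$.

\smallskip
\emph{Construction.} Create a node for each variable $j$, a \emph{hub} for each clause, and a \emph{literal node} for each occurrence of a literal. Hubs and literal nodes are called \emph{core} nodes. Let $N_j$ consist of the literal nodes of variable $j$ and the hubs of their clauses, so $|N_j|\le9$.

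A pair $(a,b)$ formed by a hub $a$ and a literal node $b$ of its clause is \emph{optional}. All other pairs within a set $\{j\}\cup N_j$ are \emph{fixed}. Attach leaves to the core nodes by further fixed edges, until each literal node has $31$ fixed edges and the hub of a clause with $r$ literals has $33-r$. Before this step a core node has at most $27$ fixed edges, so it receives at least three leaves. Each core node also has a fixed edge to another core node, since every $N_j$ contains at least two hubs and two literal nodes.

Put $\alpha=1/100$ and $\omega_j=1+\delta t_j^*$. For a literal node $b$, let $\omega^b=1+\delta$ if the literal is positive and $\omega^b=1$ otherwise. Define $\Theta$ by
\begin{align*}
x'\Theta x={}&\sum_{u\text{ core or leaf}}x_u^2+2\alpha\sum_{l\text{ a leaf of }u}x_lx_u-2\alpha^2\sum_{(a,b)\text{ optional}}\omega^bx_ax_b\\
&+\sum_j\omega_j\Big(x_j+\alpha\sum_{u\in N_j}x_u\Big)^2 .
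\end{align*}
Give variable node $j$ the error variance $1-1/\omega_j$, and all other nodes error variance zero.

Fixed pairs have weight at least $\alpha^2$. An optional pair belonging to variable $j$ has weight $\alpha^2(\omega_j-\omega^b)$. This is $0$ if the literal is true and $\pm\alpha^2\delta$ otherwise. So the graph reveals $t^*$ and has degree at most $32$. Gershgorin's theorem gives the eigenvalue bounds, and thus $(\Theta,\Si_w)\in\mathcal G$.

The law of the core and leaf coordinates does not depend on $t^*$. Given these, the $z_j$ are independent $N(-\alpha\sum_{u\in N_j}x_u,1)$ variables. Hence the data can be simulated without $t^*$. It remains to prove that $(\Theta,\Si_w)\in\mathcal G_\eta$.

\smallskip
\emph{Separation.} Let $(\tilde\Theta,\tilde\Si_w)\in\mathcal G$ have observed covariance entrywise within $\eta$ of $\Si_z$. Let $\Delta_l$ be the diagonal entries of $\Si_w-\tilde\Si_w$, so $|\Delta_l|\le\delta$. We have $\Theta-\tilde\Theta=\Theta(\tilde\Theta^{-1}-\Theta^{-1})\tilde\Theta$, and both graphs have bounded degree. Hence
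\begin{equation}\label{resolv}
\Theta_{ik}-\tilde\Theta_{ik}=\sum_l\Theta_{il}\Delta_l\tilde\Theta_{lk}+O(\eta),
\end{equation}
where implied constants are absolute. The right side has magnitude at most $4\delta+O(\eta)\le\alpha^2/2$. So every fixed pair has weight at least $\alpha^2/2$ in $\tilde\Theta$.

Let $u$ be a core node, joined by a fixed edge to a core node $u'$. In $\tilde\Theta$ the node $u'$ has at most two neighbours besides its fixed ones. So some leaf $l$ of $u$ has $\tilde\Theta_{lu'}=0$. At $(l,u')$, equation (\ref{resolv}) reads $\alpha\Delta_u\tilde\Theta_{uu'}=O(\eta)$. Thus $\Delta_u=O(\eta)$ for all core nodes.

For any leaf $l$ of $u$ and any $k\notin\{l,u\}$, equation (\ref{resolv}) at $(l,k)$ now gives $(1+\Delta_l)\tilde\Theta_{lk}=O(\eta)$. Consequently, when $i\ne k$ are not leaves, the sum in (\ref{resolv}) may be restricted to variable nodes.

Put $\tilde\omega_j=\omega_j/(1+\omega_j\Delta_j)$, and let $(a,b)$ be an optional pair belonging to variable $j$. Equation (\ref{resolv}) at $(j,a)$ gives $\tilde\Theta_{ja}=\alpha\tilde\omega_j+O(\eta)$. At $(b,a)$ it then gives
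\[
\tilde\Theta_{ab}=\alpha^2(\omega_j-\omega^b)-\alpha^2\omega_j\Delta_j\tilde\omega_j+O(\eta)=\alpha^2(\tilde\omega_j-\omega^b)+O(\eta).
\]
The degree bound at each hub forces one of its optional pairs to vanish in $\tilde\Theta$. So each clause has a literal with $\tilde\omega_j=\omega^b+O(\eta)$. By the added clauses, every $\tilde\omega_j$ is within $O(\eta)<\delta/2$ of $1$ or $1+\delta$. The corresponding assignment satisfies all clauses, so it equals $t^*$. Therefore $\Delta_j=1/\tilde\omega_j-1/\omega_j=O(\eta)$.

We conclude that $\tilde\Theta_{ik}=\Theta_{ik}+O(\eta)$ for all $i\ne k$, except possibly on leaf edges, which belong to both graphs. Non zero entries have magnitude at least $10^{-4}\delta$. If $\eta/\delta$ is small enough, the two graphs coincide. \epf

\section*{References}
\begin{enumerate}
\item Austrin, P. and Khot, S. (2014). A simple deterministic reduction for the gap minimum distance of code problem. {\it IEEE Trans. Inform. Theory}, {\bf 60}, 6636--6645.
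\item Belloni, A., Rosenbaum, M. and Tsybakov, A.B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. {\it J. R. Stat. Soc. Ser. B}, {\bf 79}, 939--956.
\item Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X. (2025). Inapproximability of finding sparse vectors in codes, subspaces, and lattices. {\it Proc. FOCS}.
\item Chen, Y. and Caramanis, C. (2012). Orthogonal matching pursuit with noisy and missing data: low and high dimensional results. arXiv:1206.0823.
\item Dumer, I., Micciancio, D. and Sudan, M. (2003). Hardness of approximating the minimum distance of a linear code. {\it IEEE Trans. Inform. Theory}, {\bf 49}, 22--37.
\item Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. {\it Proc. COLT}.
\item Garey, M.R. and Johnson, D.S. (1979). {\it Computers and Intractability}. Freeman, San Francisco.
\item Gautier, E. and Tsybakov, A.B. (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
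\item Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. {\it Proc. TCC}.
\item Kang, H., Zhang, A., Cai, T.T. and Small, D.S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. {\it J. Amer. Statist. Assoc.}, {\bf 111}, 132--144.
\item Katiyar, A., Hoffmann, J. and Caramanis, C. (2019). Robust estimation of tree structured Gaussian graphical models. {\it Proc. ICML}.
\item Kaul, A., Koul, H.L., Chawla, A. and Lahiri, S.N. (2016). Two stage non-penalized corrected least squares for high dimensional linear models with measurement error or missing covariates. arXiv:1605.03154.
\item Khot, S. and Saket, R. (2017). Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. {\it SIAM J. Comput.}, {\bf 46}, 235--271.
\item Lin, H., Mirrokni, V. and Woodruff, D.P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
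\item Loh, P. and Wainwright, M.J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.}, {\bf 40}, 1637--1664.
\item Mulmuley, K., Vazirani, U.V. and Vazirani, V.V. (1987). Matching is as easy as matrix inversion. {\it Combinatorica}, {\bf 7}, 105--113.
\item Natarajan, B.K. (1995). Sparse approximate solutions to linear systems. {\it SIAM J. Comput.}, {\bf 24}, 227--234.
\item Nghiem, L.H., Hui, F.K.C., M\"uller, S. and Welsh, A.H. (2021). Screening methods for linear errors-in-variables models in high dimensions. arXiv:2104.09812.
\item Rosenbaum, M. and Tsybakov, A.B. (2010). Sparse recovery under matrix uncertainty. {\it Ann. Statist.}, {\bf 38}, 2620--2651.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.}, {\bf 18}, no. 82.
\item Sherali, H.D. and Adams, W.P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\it SIAM J. Discrete Math.}, {\bf 3}, 411--430.
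\item Valiant, L.G. and Vazirani, V.V. (1986). NP is as easy as detecting unique solutions. {\it Theoret. Comput. Sci.}, {\bf 47}, 85--93.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In {\it Compressed Sensing: Theory and Applications}. Cambridge University Press.
\item Zahin, A., Anguluri, R., Sankar, L., Kosut, O. and Dasarathy, G. (2022). Robust model selection of Gaussian graphical models. arXiv:2211.05690.
\end{enumerate}

\end{document}
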